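# The acceptance capacity of the Hebbian matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agliari, Akter, Alessandrelli and Fachechi use the Hebbian matrix of $K\le N$ binary patterns of length $N$ to decide whether a candidate is a pattern or a majority mixture of $M$ patterns. We determine how far this step can be pushed, for independent Rademacher patterns and fixed odd $M\ge3$. We allow every criterion that sees the exact Hebbian matrix and one candidate at a time, whatever its running time. Accepting all patterns while rejecting all $M$-mixtures has a sharp threshold at $K\sim c_MN^2/\log N$, where $c_M$ is explicit and $c_3=(2-\sqrt3)/256$. We also find the limiting optimal success probability throughout the critical window, where a threshold on the Hebbian energy attains it. The lower bound rests on a conditional limit theorem. For $N^{3/2}\log^6N\ll K\le N^3$, given the Hebbian matrix, any fixed number of patterns are asymptotically independent samples of the Hopfield model at temperature $K/N$. This description fails for $N\ll K\ll N^{3/2}$.

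## 1 Introduction

A Hebbian network stores, besides its patterns, their majority mixtures [2]. A procedure that reconstructs patterns by neural relaxation must therefore decide which of its outputs to keep. In [1, Sec. 5] this is done for loads $\alpha=K/N\le1$ by thresholding either the Hebbian energy of a candidate or its projection on the span of the patterns. The projector is found to give fewer false positives, but it becomes the identity once the patterns span $\mathbb R^N$. This raises two questions. Up to which load can patterns be told from their mixtures? And can another function of the Hebbian matrix do better than the energy?

The energy is known to be informative at very high load. Signal-to-noise analysis indicates that it separates stored patterns from fresh random vectors up to $K$ of order $N^2$ [4]. Likelihood-ratio analyses of the related membership problem are available for empirical means [14] and graphical models [13]. We know of no matching bound for arbitrary functions of the Hebbian matrix.

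The difficulty is that this matrix is noiseless and, up to scaling, integer-valued. A criterion may use its determinant, its congruence properties, or the list of all its factorizations. Excluding such criteria requires control of its law at the scale of the lattice. Asymptotics for a point probability of this law were obtained in [7] and recently extended to $K\ge CN^3$ [6]. The cubic scale is also where Gaussian Gram matrices cease to look like matrices with independent entries [5]. The loads of interest here lie well below it.

In this work we estimate ratios of neighbouring point probabilities, one row at a time, and combine them through a Poincaré inequality. This identifies the conditional law of finitely many patterns for $N^{3/2}\log^6N\ll K\le N^3$ (Thm. 1), and the exponent $3/2$ is optimal (Prop. 1). From it we derive the optimal false-positive probability for $N^{11/6}\le K\le N^3$ (Thm. 2) and the sharp capacity (Thm. 3). Both concern the acceptance step alone: we make no claim that patterns can be reconstructed at these loads.

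## 2 The Hebbian matrix and the acceptance problem

Let $\Xi=(\xi^1,\dots,\xi^K)\in\{-1,+1\}^{N\times K}$ have i.i.d. Rademacher entries, with law $\mathbb P$, and set
$$W=\Xi\Xi^T=NJ^H,\qquad B=W/K-I,\qquad \rho=N/K=1/\alpha .$$
For a set $S$ of labels of odd size, let $\sigma_S=\operatorname{sign}(\sum_{\mu\in S}\xi^\mu)$. Singletons give the patterns, and sets of size $M$ give the $M$-mixtures.

An *acceptance criterion* is an arbitrary map $W\mapsto\mathcal A(W)\subseteq\{-1,+1\}^N$. It *succeeds* if $\mathcal A(W)$ contains all $K$ patterns and none of the $\binom KM$ mixtures. We denote by $\mathcal P^*=\mathcal P^*(N,K,M)$ the largest success probability of a criterion.

We standardize the energy $\hat{\mathcal E}(\zeta)=\frac1N\zeta^TJ^H\zeta$ of [1] by putting
$$z(\zeta)=\frac{\sum_{i<j}W_{ij}\zeta_i\zeta_j}{\sqrt{K\binom N2}},\qquad \theta=\sqrt{\tbinom N2/K},\qquad\text{so that}\quad \hat{\mathcal E}=\alpha+\frac{N-1}{N}\,\frac z\theta .$$
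The Hopfield measure at temperature $\alpha$ is
$$\pi_W(\zeta)\propto\exp\Big(\frac{\zeta^TJ^H\zeta}{2\alpha}\Big)\propto e^{\zeta^TB\zeta/2}=e^{\theta z(\zeta)}.$$

A *mixing rule* is an odd function $f:\{-1,+1\}^M\to\{-1,+1\}$, applied site by site. Its weight is $w=\sum_\mu(\mathbb E\,x_\mu f(x))^2$, with $x$ uniform. For the majority rule,
$$w=M\mathcal C_M^2,\qquad \mathcal C_M=2^{1-M}\binom{M-1}{(M-1)/2},$$
which gives $w=3/4$ at $M=3$.

Limits are taken as $N\to\infty$. The positive constants $c,C$ may change from line to line and depend only on fixed parameters. The standard normal density and distribution function are $\varphi$ and $\Phi$. We use the standard fact that an $n\times k$ Rademacher matrix $A$ with $n\le k$ satisfies
$$\|AA^T/k-I\|\le C\sqrt{n/k}\tag{2.1}$$
with probability at least $1-2e^{-n}$ [15, Thm. 4.6.1].

## 3 Signal-to-noise estimates for the energy

We need the Gaussian behaviour of $z$ far into its tails. The proofs for this section are in Appendix A.

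**Lemma 1.** *Let $K\ge N^{11/6}$.*

*i) Let $\zeta^1,\dots,\zeta^d$ be independent of $W$, with rows $(\zeta^1_i,\dots,\zeta^d_i)$ drawn independently from a fixed law on $\{-1,+1\}^d$. Put $\Sigma_{ab}=(\mathbb E\,\zeta_1^a\zeta_1^b)^2$. Uniformly over $\omega\in\mathbb C^d$ with $\|\omega\|\le N^{1/10}$,*
$$\mathbb E\,e^{\sum_a\omega_az(\zeta^a)}=e^{\omega^T\Sigma\omega/2}\big(1+O(N^{-3/10})\big).$$

*ii) Let $\sigma=f(\xi^1,\dots,\xi^M)$ for a fixed mixing rule. Uniformly over real $|s|\le N^{1/10}$,*
$$\mathbb E\,e^{s(z(\sigma)-w\theta)}=e^{s^2/2}(1+o(1)).$$

Write $\langle\cdot\rangle$ for the uniform average over $\zeta$, and put $e_s=e^{sz-s^2/2}$ and $Z=\langle e_\theta\rangle$. Then $\pi_W$ has density $e_\theta/Z$ with respect to the uniform measure. Let $\pi_W^f$ be the law of $f(\eta^1,\dots,\eta^M)$ for independent samples $\eta^\mu$ of $\pi_W$. Define $G=G(W,\zeta)$ by writing the density of $\pi^f_W$ as $Z^{-M}e_{w\theta}\,G$.

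**Lemma 2.** *Let $K\ge N^{11/6}$. Uniformly over real $|s|\le\theta$ and $|t|\le N^{1/11}$,*
$$\mathbb E\langle e_s(G-1)^2\rangle=O(N^{-3/10}),\qquad \mathbb E\big|\langle e_se^{it(z-s)}\rangle-e^{-t^2/2}\big|^2=O(N^{-3/10}).$$
*In particular, $Z\to1$ in probability.*

Thus a mixture of Hopfield samples looks like a single Hopfield sample at the higher temperature $\alpha/w$.

## 4 From Hebb's matrix to Hopfield's measure

Let $\mathbb Q$ be the law under which $W$ has its true distribution and, given $W$, the vectors $\xi^1,\dots,\xi^K$ are independent samples of $\pi_W$.

**Theorem 1.** *Fix $r\ge1$. Assume that $K\le N^3$, $\log^4N\le\ell\le N^{1/4}$ and*
$$\kappa:=(\ell N)^{3/2}/K\to0 .$$
*Then, for large $N$, every event $E$ determined by $W$ and $r$ specified patterns satisfies*
$$|\mathbb P(E)-\mathbb Q(E)|\le C\kappa\,\mathbb Q(E)+e^{-c\ell}.$$

The error is relative, up to an additive term smaller than any power of $N$. This allows us to sum over all mixtures.

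**Proposition 1.** *If $K/N\to\infty$ and $K=o(N^{3/2})$, the total variation distance between the laws of $(W,\xi^1)$ under $\mathbb P$ and $\mathbb Q$ tends to $1$.*

Both statements are proved in Appendix B.

**Remark 1.** Thm. 1 is a Gibbs conditioning principle, classical when the number of constraints is fixed [8]. Here the number of constraints, $\binom N2$, may far exceed the number $K$ of samples.

## 5 Optimal acceptance criteria

We begin with a single candidate. The proofs for this section are in Appendix C.

**Theorem 2.** *Fix a mixing rule $f$ with $w<1$ and a number $u\in\mathbb R$. Let $N^{11/6}\le K\le N^3$. Any sequence of criteria accepting $\xi^1$ with probability at least $\Phi(u)-o(1)$ accepts $f(\xi^1,\dots,\xi^M)$ with probability at least*
$$\Phi\big(u-(1-w)\theta-o(1)\big).$$
*The energy criterion $z\ge\theta-u$ attains this bound, up to the $o(1)$ terms.*

For example, let $N^{11/6}\le K=o(N^2)$ and suppose that a pattern must be accepted with a fixed probability in $(0,1)$. The smallest possible probability of accepting a $3$-mixture is then $\exp\big(-(1+o(1))N^2/(64K)\big)$.

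We now turn to all patterns and mixtures at once. For the majority rule, define
$$\Lambda=\min_{\tau\in\mathbb R}\Big\{K\,\Phi(\tau-\theta)+\binom KM\Phi(w\theta-\tau)\Big\},\qquad K_M=\frac{(1-M\mathcal C_M^2)^2}{8(1+\sqrt M)^2}\,\frac{N^2}{\log N}.$$

**Theorem 3 (Acceptance capacity).** *Fix an odd $M\ge3$. Then*
$$\sup_{K\ge M}\big|\mathcal P^*-e^{-\Lambda}\big|\to0 .$$
*Moreover, for fixed $\varepsilon>0$:*

*i) if $K\ge(1+\varepsilon)K_M$, every criterion fails with probability tending to $1$;*

*ii) if $\Lambda\to\lambda\in(0,\infty)$, then $K\sim K_M$, and the criterion $z\ge\tau$ with the minimizing $\tau$ succeeds with probability tending to $e^{-\lambda}$;*

*iii) if $K\le(1-\varepsilon)K_M$, the criterion $z\ge\frac{\sqrt M+w}{\sqrt M+1}\,\theta$ succeeds with probability tending to $1$.*

**Remark 2.** For $M=3$ the capacity is $\frac{2-\sqrt3}{256}N^2/\log N$, and the criterion in iii) reads $\hat{\mathcal E}\ge\alpha+0.908\ldots+o(1)$. The threshold lies above the midpoint $\alpha+7/8$ of the two energy levels, because mixtures outnumber patterns.

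## 6 Conclusions and outlooks

For Rademacher patterns and mixtures of fixed order, the acceptance step of [1] extends from $K\le N$ to $K\sim K_M$, and no criterion extends it further. At capacity, the plain Hebbian energy is asymptotically optimal, even against criteria that exploit the exact arithmetic of $J^H$.

We have not treated mixtures whose order grows with $N$, nor the optimal false-positive probability below $K=N^{11/6}$. By Prop. 1, the range $N\ll K\ll N^{3/2}$ requires a different conditional law. It would be interesting to know whether that law is a Hopfield measure with a modified kernel.

## A Signal-to-noise estimates: proofs

**Proof of Lem. 1.** Given the $\zeta^a$, we have $z(\zeta^a)=K^{-1/2}\sum_\mu Y^a_\mu$, where
$$Y_\mu^a=\frac{(\xi^\mu\cdot\zeta^a)^2-N}{\sqrt{2N(N-1)}}.$$
The vectors $Y_\mu$ are i.i.d., centered and uniformly subexponential. Their covariance is $\hat\Sigma(\zeta^a,\zeta^b)=(Nq_{ab}^2-1)/(N-1)$, with $q_{ab}=\zeta^a\cdot\zeta^b/N$. By Taylor expansion, the conditional expectation in i) is
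$$\exp\big(\tfrac12\omega^T\hat\Sigma\omega+O(\|\omega\|^3/\sqrt K)\big).$$
The entries of $\sqrt N(\hat\Sigma-\Sigma)$ are uniformly subgaussian by Hoeffding's inequality. Since $\|\omega\|^2/\sqrt N\le N^{-3/10}$, averaging gives i).

For ii), condition on $\xi^1,\dots,\xi^M$ and write
$$z(\sigma)=\theta\sum_{\mu\le M}\hat\Sigma(\xi^\mu,\sigma)+K^{-1/2}\sum_{\mu>M}Y_\mu,\tag{A.1}$$
with $Y_\mu$ now defined from $\sigma$. The first sum is $w$ plus a subgaussian error of scale $N^{-1/2}$, and the $Y_\mu$ have unit variance. Since $\theta\le N^{1/12}$, we have $|s|\theta/\sqrt N\to0$, and the same expansion applies. ∎

**Proof of Lem. 2.** Let $\eta=(\eta^1,\dots,\eta^M)$ be uniform and independent of $W$, and let $\zeta=f(\eta)$, which is also uniform. Then
$$G=\mathbb E\big[e^{U-(M-w^2)\theta^2/2}\,\big|\,W,\zeta\big],\qquad U=\theta\sum_\mu z(\eta^\mu)-w\theta z(\zeta).$$
Let $\eta'$ be a conditionally independent copy of $\eta$ given $\zeta$, with associated variable $U'$. Put $f_\mu=\mathbb E\,x_\mu f(x)$. Since $f$ is odd, $\mathbb E[\eta_i^\mu\mid\zeta]=f_\mu\zeta_i$. The covariance $\Sigma$ of Lem. 1 therefore has entries $f_\mu^2$ for the pair $(\eta^\mu,\zeta)$ and $f_\mu^2f_\nu^2$ for the pair $(\eta^\mu,\eta'^\nu)$.

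Under $\Sigma$, the variables $z(\zeta),U,U'$ are thus uncorrelated, and $U,U'$ have variance $(M-w^2)\theta^2$. Lem. 1 gives $\mathbb E\langle e_sG^j\rangle=1+O(N^{-3/10})$ for $j=0,1,2$, which proves the first claim.

For the second, expand the square and apply Lem. 1 to one uniform vector and to two independent ones. The case $s=\theta$, $t=0$ gives the claim about $Z$. ∎

## B The conditional law of the patterns: proofs

In Lem. 3 and in the proof of Thm. 1 we assume the hypotheses of that theorem. They imply
$$\rho\ge N^{-2},\qquad \ell^2\rho\to0,\qquad N\ell^3\rho^2\to0.$$
An event is called *typical* if its probability is at least $1-e^{-c\ell}$. An intersection of polynomially many such events is again typical.

### B.1 Shifting one row

**Lemma 3.** *Let $n=N-1$ and $k=K-r$. Let $A\in\{\pm1\}^{n\times k}$, $x\in\{\pm1\}^k$ and $v\in\{\pm1\}^n$ be independent and uniform. Let $y=Ax$, and let $p_A$ be the law of $y$ given $A$. Typically,*
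$$\frac{p_A(y+2v)}{p_A(y)}=\exp\Big(-\frac{2\,v\cdot y}{K}+O(\rho\sqrt\ell)\Big).\tag{B.1}$$

The proof uses tilting followed by Fourier inversion, as in [3]. Cosine-product bounds and the oddness of the phase are used for the full Gram matrix in [7] and [6].

**Proof.** *Step 1: tilting.* Denote the columns of $A$ by $a_\mu$. Put $\beta=(AA^T)^{-1}y$ and $h=A^T\beta$. Typically (2.1) holds and $\|y\|^2\le Cnk$, the coordinates of $y$ being independent sums of $k$ signs. Hence
$$\|h\|^2\le CN,\qquad\|\beta-y/K\|\le C\rho.$$
Also $h=\Pi x$, where $\Pi=A^T(AA^T)^{-1}A$ is a projector with $\Pi_{\mu\mu}\le C\rho$. Hoeffding's inequality, applied in $x$ and in $v$, shows that typically
$$\max_\mu h_\mu^2\le\ell\rho,\qquad|v\cdot(\beta-y/K)|\le\rho\sqrt\ell .$$
Let $q$ be the law of $Ax'$ when the signs $x'_\mu$ are independent with means $m_\mu=\tanh h_\mu$. Then $q(y')\propto p_A(y')e^{\beta\cdot y'}$. It therefore suffices to prove
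$$q(y+2v)/q(y)=1+O(\rho\sqrt\ell).\tag{B.2}$$

*Step 2: Fourier inversion.* The vectors $2a$, $a\in\{\pm1\}^n$, generate a lattice containing $Ax'-y$ and $2v$. Its dual, multiplied by $2\pi$, is
$$\Gamma=\Big\{\tfrac\pi2j:\ j\in\mathbb Z^n,\ \textstyle\sum_ij_i\text{ even}\Big\}.$$
The Voronoi cell $\mathcal T$ of $\Gamma$ is convex and symmetric. It contains the ball of radius $\pi/4$ and lies in $[-\pi/2,\pi/2]^n$. Write $s_\mu=a_\mu\cdot t$ and note that $y=Ah$. For $\delta\in\{0,2v\}$,
$$q(y+\delta)=\frac1{|\mathcal T|}\int_{\mathcal T}\phi(t)e^{-i\delta\cdot t}dt,\qquad\phi(t)=\prod_\mu(\cos s_\mu+im_\mu\sin s_\mu)\,e^{-ih_\mu s_\mu}.$$
Let $\Omega=\{t\in\mathcal T:\max_\mu|s_\mu|\le1/2\}$, which is also convex and symmetric.

*Step 3: the complement of $\Omega$.* We claim that typically
$$\int_{\mathcal T\setminus\Omega}|\phi|\le\rho\int_\Omega|\phi|.\tag{B.3}$$

On $\Omega$ we have $|\phi|\ge\prod_\mu\cos s_\mu\ge\exp(-\frac12t^TAA^Tt-\sum_\mu s_\mu^4)$. For $t\sim\mathcal N(0,(AA^T)^{-1})$, both $\mathbb E\|t\|^2$ and the variances of the $s_\mu$ are $O(\rho)$. So, with probability at least $1/2$, $t\in\Omega$ and $\sum_\mu s_\mu^4\le C\rho N$. Since $\det AA^T\le k^n$,
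$$\int_\Omega|\phi|\ge\tfrac12(2\pi/k)^{n/2}e^{-C\rho N}.\tag{B.4}$$

For the upper bound, put $b=1-\ell\rho$. Then $|\phi|\le F:=\exp(-\frac b2\sum_\mu\sin^2s_\mu)$, and $F$ does not depend on $x$. For a uniform column $a$, let $g(t)=\mathbb E\,e^{-\frac b2\sin^2(a\cdot t)}$. We have
$$g(t)\le e^{-\frac b2\|t\|^2+\|t\|^4},\qquad g(t)\le e^{-c\min(1,\|t\|^2)}\qquad(t\in\mathcal T).$$
The first bound follows from $s^2-s^4/3\le\sin^2s\le s^2$ and $\mathbb E(a\cdot t)^4\le3\|t\|^4$.

For the second, use $g\le1-c\,\mathbb E\sin^2(a\cdot t)$ and $2\,\mathbb E\sin^2(a\cdot t)=1-\prod_i\cos2t_i$. If the product is nonpositive, we are done. If it is positive, the nearest point $t^*$ of $\frac\pi2\mathbb Z^n$ belongs to $\Gamma$. The product is then at most $e^{-2\|t-t^*\|^2}\le e^{-2\|t\|^2}$.

Put $t_0^2=\rho\log^2N$. The region $\|t\|>t_0$ contributes at most $\pi^ne^{-cN\log^2N}$ to $\mathbb E\int_{\mathcal T\setminus\Omega}F$. If $\|t\|\le t_0$, a given column has $|s_\mu|>1/2$ with probability at most $2e^{-1/(8t_0^2)}$. This region therefore contributes at most
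$$2k\,e^{-1/(8t_0^2)}\int_{\|t\|\le t_0}g(t)^{k-1}dt\le2k\,(2\pi/k)^{n/2}\exp\Big(C\ell\rho N-\frac1{8t_0^2}\Big),$$
where we used $kt_0^4\le\ell\rho N$. Now $t_0^{-2}\gg\ell\rho N+\ell$. Hence both contributions are smaller than the right side of (B.4) by a factor $e^{-2\ell}$, and Markov's inequality proves (B.3).

*Step 4: the integral over $\Omega$.* There $\phi=e^{-V+i\psi}$, with
$$V=-\tfrac12\sum_\mu\log(\cos^2s_\mu+m_\mu^2\sin^2s_\mu),\qquad\psi=\sum_\mu\big[\arctan(m_\mu\tan s_\mu)-h_\mu s_\mu\big].$$
The function $V$ is even and $\psi$ is odd. Since $\max_\mu|m_\mu|\to0$, each summand of $V$ has second derivative at least $1/2$ in $s_\mu$. Thus $\nabla^2V\succeq\frac12AA^T\succeq\frac k4I$.

Let $\nu$ be the probability measure proportional to $e^{-V}$ on the convex set $\Omega$. The Brascamp–Lieb inequality [10] gives, for smooth $H$,
$$\operatorname{Var}_\nu H\le\tfrac4k\,\mathbb E_\nu\|\nabla H\|^2 .$$
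Applied to linear forms and their squares, it yields $\mathbb E_\nu(v\cdot t)^2\le C\rho$ and $\mathbb E_\nu s_\mu^4\le C\rho^2$.

The $\mu$-th summand of $\psi$ has derivative $O(|h_\mu|(s_\mu^2+h_\mu^2))$. Since $\mathbb E_\nu\psi=0$ and $\|A\|^2\le2k$,
$$\mathbb E_\nu\psi^2\le C\sum_\mu h_\mu^2(\rho^2+h_\mu^4)\le CN\ell^2\rho^2\to0 .$$
Consequently $\mathbb E_\nu\cos\psi\to1$. By Cauchy–Schwarz against unit linear forms, the vector $\chi=\mathbb E_\nu[t\sin\psi]$ satisfies
$$\|\chi\|\le(4/k)^{1/2}(\mathbb E_\nu\psi^2)^{1/2}\le C\ell\rho^{3/2}\le C\rho.$$
It is independent of $v$, so typically $|v\cdot\chi|\le\rho\sqrt\ell$. Finally,
$$\mathbb E_\nu\cos(\psi-2v\cdot t)=\mathbb E_\nu\cos\psi+2v\cdot\chi+O(\rho).$$
Together with (B.3), this proves (B.2). ∎

### B.2 From neighbouring configurations to the whole measure

For a positive probability measure $\pi$ on $\{\pm1\}^d$, let
$$\mathcal D(F)=\sum_{\{x,x'\}}\frac{\pi(x)\pi(x')}{\pi(x)+\pi(x')}\big(F(x)-F(x')\big)^2,$$
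the sum running over the edges of the cube. Eldan, Koehler and Zeitouni [9, Thm. 1] prove that $(1-\|J\|)\operatorname{Var}_\pi F\le\mathcal D(F)$ when $\pi\propto e^{x^TJx/2}$ and $0\preceq J\prec I$. If $\|B\|\le1/4$, we may apply this with diagonal blocks $B+I/4$. We find that $\pi_W^{\otimes r}$ satisfies
$$\operatorname{Var}_\pi F\le2\,\mathcal D(F).\tag{B.5}$$

The next lemma adapts the level-set argument of Gromov and Milman [11] to a density that is controlled from one side only, and only at most points.

**Lemma 4.** *Let $\pi$ satisfy (B.5), and let $P=L\pi$ be a probability measure. Fix $0<\epsilon<1$. Call $x$ bad if $L(x')<(1-\epsilon)L(x)$ for some neighbour $x'$, and assume $\eta:=P(\text{bad})\le\epsilon^2$. Put $\gamma=10\epsilon\sqrt d$. For every integer $m\ge1$ with $2m\gamma\le1$,*
$$(P+\pi)\big(|\sqrt L-1|>2m\gamma\big)\le2\cdot5^{-m}+\eta/\epsilon^2 .$$

**Proof.** Put $g=\sqrt L$, and assign each edge to an endpoint $x$ at which $g$ is the larger. If $F$ is a $1$-Lipschitz function of $g$, the edge contributes to $\mathcal D(F)$ at most $\epsilon^2P(x)$ when $x$ is not bad, and at most $P(x)$ otherwise. In particular, since $\mathbb E_\pi g^2=1$,
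$$\mathbb E_\pi(g-1)^2\le2\operatorname{Var}_\pi g\le4d(\epsilon^2+\eta)\le\gamma^2/2.$$

Let $D_j=\{|g-1|>j\gamma\}$ and $u_j=(P+\pi)(D_j)$. For $j\ge1$ with $(j+1)\gamma\le1$, take $F=(|g-1|-j\gamma)_+$. It vanishes with $\pi$-probability at least $1/2$, so
$$\mathbb E_\pi F^2\le2\operatorname{Var}_\pi F\le4\mathcal D(F).$$
On $D_{j+1}$ we have $F\ge\gamma\max(1,g/2)$, whence $\gamma^2u_{j+1}\le5\,\mathbb E_\pi F^2$.

Suppose that an edge contributes to $\mathcal D(F)$ and is assigned to a point $x$ that is not bad. Either $x\in D_j$, or the other endpoint is in $D_j$ and $g(x)\le2$. In the latter case the two values of $g$ differ by at most $2\epsilon\le\gamma$. In both cases $x\in D_{j-1}$.

Therefore $\mathcal D(F)\le d(\epsilon^2u_{j-1}+\eta)$, and
$$u_{j+1}\le\tfrac15\big(u_{j-1}+\eta/\epsilon^2\big).$$
Iterating from $u_0\le2$ proves the claim. ∎

**Proof of Thm. 1.** By exchangeability, we may take the specified patterns to be $X=(\xi^1,\dots,\xi^r)$. The Gram matrix $W'=W-XX^T$ of the remaining $k$ patterns is independent of $X$. Denoting its law by $P_k$, we have
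$$\mathbb P(X\mid W)\propto P_k(W-XX^T).$$
Let $L$ be the density of this conditional law with respect to $\pi_W^{\otimes r}$.

Let $X'$ be obtained from $X$ by flipping $\xi_i^\mu$. Among the remaining patterns, let $x$ be row $i$ and let $A$ consist of the other rows. The off-diagonal part of row $i$ of $W'$ is $y=Ax$. The matrix $W-X'X'^T$ is obtained from $W'$ by replacing $y$ with $y+2v$ in row and column $i$, where $v_j=\xi_i^\mu\xi_j^\mu$.

Expand $P_k(W-X'X'^T)$ as a sum over $A$, and keep only the terms for which (B.1) holds. This gives
$$\frac{\mathbb P(X'\mid W)}{\mathbb P(X\mid W)}\ge\mathbb P\big(\text{(B.1) holds}\mid W,X\big)\,\exp\Big(-\frac{2v\cdot y}K-C\rho\sqrt\ell\Big).$$
By Lem. 3 and Markov's inequality, the conditional probability on the right is typically at least $1-\rho$. On the other hand, since $|W_{ij}-y_j|\le r$,
$$\frac{\pi_W^{\otimes r}(X')}{\pi_W^{\otimes r}(X)}=\exp\Big(-\frac2K\sum_{j\ne i}W_{ij}v_j\Big)=\exp\Big(-\frac{2v\cdot y}K+O(\rho)\Big).$$

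Take a union bound over the $d=Nr$ entries of $X$. With $\epsilon=C\rho\sqrt\ell$, the point $X$ is typically not bad in the sense of Lem. 4. By Markov's inequality and (2.1), $W$ typically satisfies both $\|B\|\le1/4$ and $\mathbb P(\text{bad}\mid W)\le\epsilon^2e^{-c\ell}$.

Apply Lem. 4 with $m=\lceil\ell\rceil$, so that $m\gamma=O(\kappa)$. It follows that $|L-1|\le C\kappa$ outside an event of probability at most $e^{-c\ell}$ under both $\mathbb P$ and $\mathbb Q$. ∎

**Proof of Prop. 1.** Here $\rho\to0$ and $N\rho^2\to\infty$. Let $R$ be $B^2$ with its diagonal removed, and let $T(\zeta)=\zeta^T(I-B)R\zeta$. We show that $T(\xi^1)/(N\rho^2)$ tends in probability to $0$ under $\mathbb Q$ and to $-1$ under $\mathbb P$. By (2.1), we may assume $\|B\|\le C\sqrt\rho$, and hence $\|R\|\le C\rho$.

*Under $\mathbb Q$.* Inequality (B.5), applied first to linear and then to quadratic forms, gives $\operatorname{Var}_{\pi_W}(\zeta^TS\zeta)\le C\|S\|_F^2$ for every matrix $S$. Thus $\operatorname{Var}T\le CN\rho^2$, and $\mathbb E(a\cdot\zeta)^4\le C\|a\|^4$ for every vector $a$.

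The conditional mean of $\zeta_i$ given the other spins is $\tanh(B\zeta)_i$, and $(R\zeta)_i$ does not involve $\zeta_i$. Hence
$$|\mathbb E\,T|\le\sum_i\mathbb E\,|(B\zeta)_i|^3|(R\zeta)_i|\le CN\rho^{5/2}.$$
Chebyshev's inequality gives the first limit.

*Under $\mathbb P$.* Write $B=B_0+\rho uu^T$, where $u=\xi^1/\sqrt N$ is independent of $B_0$. Then
$$m_p:=u^TB_0^pu=N^{-1}\operatorname{Tr}B_0^p+O_P(\rho^{p/2}N^{-1/2}).$$
We have $B_0=B'-I/K$ with $B'$ of zero diagonal. The entries in any row of $B'$, or of $B$, are independent, so the diagonal entries of $B'^2$ and $B^2$ are $\rho+O(\rho/\sqrt N)$ in $L^2$.

The trace of $B'^3$ has mean $(1+o(1))N\rho^2$. Its variance is $O(N^4/K^3)$, since triangles sharing at most one vertex contribute independent terms. Therefore
$$m_1=o_P(\rho^{3/2}),\qquad m_2=\rho+o_P(\rho^2),\qquad m_3=\rho^2+o_P(\rho^2).$$
Expanding $B=B_0+\rho uu^T$ gives
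$$u^TBu=\rho+o_P(\rho),\quad u^TB^2u=\rho+\rho^2+o_P(\rho^2),\quad u^TB^3u=3\rho^2+o_P(\rho^2).$$
Consequently $T/N=u^T(I-B)(B^2-\rho I)u+o_P(\rho^2)=-\rho^2+o_P(\rho^2)$. ∎

## C Optimal acceptance criteria: proofs

Throughout this appendix, $\Delta=(1-w)\theta$.

**Proof of Thm. 2.** We use Thm. 1 with $r=M$ and $\ell=N^{1/5}$, for which $\kappa\le N^{-1/30}$.

Consider the measure $\mu(\cdot)=\mathbb E\langle e_\theta\mathbf 1_{(\cdot)}\rangle$ on pairs $(W,\zeta)$. By Lem. 1, its mass tends to $1$, and the law of $g=z-\theta$ under $\mu$ converges to the standard normal law. Let $\mathcal A'$ be the set of accepted pairs for which $|Z-1|\le N^{-1/10}$ and $G\ge1-N^{-1/10}$. Thm. 1 and Lem. 2 give $\mu(\mathcal A')\ge\Phi(u)-o(1)$.

Since $e_{w\theta}/e_\theta=e^{-\Delta g-\Delta^2/2}$, Thm. 1 bounds the probability of accepting the mixture from below by
$$(1-o(1))\int_{\mathcal A'}e^{-\Delta g-\Delta^2/2}\,d\mu-e^{-c\ell}.\tag{C.1}$$
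Passing to a subsequence, we may assume that $\Delta$ converges in $[0,\infty]$.

Suppose that $\Delta\to\Delta_0<\infty$. For a given mass, the integral is smallest when concentrated on the largest values of $g$. Its lower limit is therefore at least
$$\int_{-u}^\infty e^{-\Delta_0g-\Delta_0^2/2}\varphi(g)\,dg=\Phi(u-\Delta_0).$$

Suppose that $\Delta\to\infty$, and fix $\delta>0$. The set $\mathcal A'\cap\{g\le-u+\delta\}$ has mass at least $\Phi(u)-\Phi(u-\delta)-o(1)$. The integral is thus at least $c_\delta e^{\Delta(u-\delta)-\Delta^2/2}$. This dominates $e^{-c\ell}$, because $\Delta^2\le N^{1/6}$. It also dominates $\Phi(u-\Delta-2\delta)$. As $\delta$ is arbitrary, (C.1) proves the lower bound.

For the energy criterion, apply Lem. 1 ii) to $\xi^1$ and to the mixture. It gives the required Gaussian limits for $\xi^1$ always, and for the mixture when $\Delta$ is bounded. When $\Delta\to\infty$, Chernoff's inequality bounds the false-positive probability by $(1+o(1))e^{-(\Delta-u)^2/2}=\Phi(u-\Delta+o(1))$. ∎

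**Proof of Thm. 3.** *Step 1: reduction to the critical window.* The quantity $\mathcal P^*$ is non-increasing in $K$. Indeed, a criterion for $K+1$ patterns can be applied to $W+\xi\xi^T$ with a fresh pattern $\xi$, and we may then fix the best value of $\xi$.

Put $a=\theta-\tau$ and $b=\tau-w\theta$, so that
$$\Lambda=\min_{a+b=\Delta}\Big\{K\Phi(-a)+\binom KM\Phi(-b)\Big\}.$$
As a function of real $K\ge M$, this is continuous and increases from $o(1)$ to infinity. At the minimizer,
$$K\varphi(a)=\tbinom KM\varphi(b)=:D.$$

Suppose that $\Lambda\to\lambda\in(0,\infty)$. Then $K,a,b\to\infty$, and $\Lambda\sim D(1/a+1/b)$. Hence $1\le D\le C\sqrt{\log K}$ eventually, and
$$a\sim\sqrt{2\log K},\qquad b\sim\sqrt{2M\log K}.\tag{C.2}$$
The identity $a+b=\Delta$ now gives $K\sim K_M$. Rounding $K$ up to an integer changes $\Lambda$ by $o(1)$, so every $\lambda$ is attained along some integer sequence.

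By monotonicity, the uniform convergence and statements i) and ii) follow from one claim: along such a sequence, every criterion succeeds with probability at most $e^{-\lambda}+o(1)$, and $z\ge\tau$ attains this value. We prove it in Steps 2–4, using Thm. 1 with $\ell=\log^4N$.

*Step 2: the expected number of errors.* Given a criterion $\mathcal A$, define
$$E_1=\mathcal A^c\cap\{z\le\tau+1\},\qquad E_M=\mathcal A\cap\{z\ge\tau-1\},$$
$$\lambda_W=K\pi_W(E_1)+\tbinom KM\pi_W^f(E_M).$$
By the definition of $D$,
$$Ke_\theta=\sqrt{2\pi}D\,e_\tau\,e^{a(z-\tau)},\qquad\tbinom KMe_{w\theta}=\sqrt{2\pi}D\,e_\tau\,e^{-b(z-\tau)}.$$
Let $H(g)=\sqrt{2\pi}D\min(e^{ag},e^{-bg})$. Every $\zeta$ with $|z-\tau|\le1$ belongs to $E_1$ or to $E_M$. Therefore
$$\lambda_W\ge\min(Z^{-1},Z^{-M})\,\big\langle e_\tau H(z-\tau)\min(1,G)\,\mathbf 1_{|z-\tau|\le1}\big\rangle .$$
For the criterion $z\ge\tau$, the reverse inequality holds with maxima in place of minima and without the indicator.

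We have $H\le C\sqrt{\log N}$ everywhere, and $H=o(1)$ outside $[-1,1]$. By Lem. 2, the factors involving $Z$ and $G$, as well as the indicator, are negligible in both bounds.

Next, $\int H\varphi=\Lambda$. The Fourier transform of $H$ is a constant multiple of $D(a+b)/((a-it)(b+it))$, which is $O(\log N/(1+t^2))$. Fourier inversion and Lem. 2, splitting the integral at $|t|=N^{1/11}$, give
$$\mathbb E\big|\langle e_\tau H(z-\tau)\rangle-\Lambda\big|=o(1).$$

There is thus a set $\mathcal G$ of matrices, of probability $1-o(1)$, on which uniformly
$$Z=1+o(1),\qquad\|B\|=o(1),\qquad\lambda_W\ge\lambda-o(1).$$
For the criterion $z\ge\tau$ we may also require $\lambda_W=\lambda+o(1)$ on $\mathcal G$. For any other criterion, we delete points from $E_1$ and $E_M$ until this equality holds. This is possible because each point has mass at most $2^{-N}e^{MN\|B\|}$ under either measure.

For a set $S$ of size $1$ or $M$, define the error event
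$$\mathcal B_S=\{W\in\mathcal G,\ \sigma_S\in E_{|S|}\},$$
and let $Y$ count these events. Success implies $Y=0$. For the criterion $z\ge\tau$, the converse holds on $\mathcal G$.

*Step 3: overlapping errors are rare.* Fix $j\ge1$. Let $S_1,\dots,S_j$ be disjoint sets of size $1$ or $M$. Let $S_0$ be a further such set, distinct from them and meeting their union. Writing $m=|S_0\cup\dots\cup S_j|$, we claim that
$$\mathbb Q(\mathcal B_{S_0}\cap\dots\cap\mathcal B_{S_j})\le K^{-m-c}.\tag{C.3}$$

Put $g_i=\theta-z(\sigma_{S_i})$ for singletons, and $g_i=z(\sigma_{S_i})-w\theta$ otherwise. By (C.2), the event $\mathcal B_{S_i}$ forces
$$g_i\ge(1-o(1))\sqrt{2|S_i|\log K}.$$
On $\mathcal G$, the $m$ patterns involved have $\mathbb Q$-density $(1+o(1))\prod_\mu e_\theta(\xi^\mu)$ with respect to independent uniform vectors. For $t_i=O(\sqrt{\log K})$, Lem. 1 therefore gives
$$\mathbb E_{\mathbb Q}\big[\mathbf 1_{\mathcal G}\,e^{\sum_it_ig_i}\big]\le(1+o(1))\exp\Big(\tfrac12\sum_it_i^2+t_0\sum_{i\ge1}\gamma_it_i\Big).$$
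Here $\gamma_i=\pm q_i^2$, where $q_i$ is the single-site correlation of $\sigma_{S_0}$ and $\sigma_{S_i}$ for uniform patterns. The sign is negative when exactly one of the two sets is a singleton.

Let $x_i=|S_0\cap S_i|/M$ if both sets have size $M$, and $x_i=0$ otherwise. In the first case, the Fourier–Walsh expansion of the majority rule gives
$$q_i=\sum_{T\subseteq S_0\cap S_i}\hat f(T)^2\le x_i.$$
Indeed, $\hat f(\emptyset)=0$, the coefficients depend only on $|T|$, and a uniform set of any given positive size lies in $S_0\cap S_i$ with probability at most $x_i$. Thus $\gamma_i\le x_i^2$ in all cases.

Put $s_p=\sum_{i\ge1}x_i^p$. Since $s_1\le1$ and every $x_i<1$, the number $u=(1-s_2)/(1-s_4)$ lies in $(0,1]$. Apply Chernoff's inequality with
$$t_0=u\sqrt{2|S_0|\log K},\qquad t_i=(1-ux_i^2)\sqrt{2|S_i|\log K}\quad(i\ge1).$$
It bounds the left side of (C.3) by $K^{-\chi+o(1)}$, where
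$$\chi=\sum_{i\ge1}|S_i|+|S_0|\,\frac{(1-s_2)^2}{1-s_4}.$$

If all the $x_i$ vanish, then $\chi\ge m+1$. Otherwise, $m\le\sum_{i\ge1}|S_i|+M(1-s_1)$. Put $v=s_2/s_1$, so that $v\le s_1$ and $v<1$. Jensen's inequality gives $s_4\ge s_1v^3$, and hence
$$(1-s_2)^2-(1-s_1)(1-s_4)\ge s_1\big[1-2v+v^3+s_1v^2(1-v)\big]\ge s_1(1-v)^3(1+v)>0 .$$
So $\chi>m$ in this case too. There are finitely many intersection types, which proves (C.3).

*Step 4: the Poisson limit.* Let $Y_j$ count ordered $j$-tuples of disjoint sets whose error events all occur. Conditional independence under $\mathbb Q$ gives $\mathbb E_{\mathbb Q}Y_j\to\lambda^j$.

Let $\mathcal O$ be the event that two distinct intersecting sets both give errors. There are $O(K^m)$ families of a given type with union of size $m$. So (C.3) shows that the expected number of such pairs is $o(1)$ under $\mathbb Q$.

On $\mathcal O$, each tuple counted by $Y_j$ is accompanied by one of the following:

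- a further error meeting its union;
- an intersecting pair of errors disjoint from its union.

The expected number of configurations of the first kind is $o(1)$ by (C.3). For the second kind, conditional independence bounds it by $(\lambda+1)^j\,o(1)$.

All these counts are sums of polynomially many indicators, each involving $W$ and at most $(j+2)M$ patterns. Thm. 1 therefore transfers the estimates to $\mathbb P$:
$$\mathbb P(\mathcal O)\to0,\qquad\mathbb E\big[Y_j\mathbf 1_{\mathcal O^c}\big]\to\lambda^j .$$
The latter are the factorial moments of $Y\mathbf 1_{\mathcal O^c}$. By the method of moments [12], $Y$ converges to a Poisson variable of mean $\lambda$. Hence $\mathbb P(Y=0)\to e^{-\lambda}$, which proves the claim of Step 1.

*Step 5: statement iii).* For this threshold, $a=\Delta/(1+\sqrt M)$ and $b=\sqrt M\,a$. Use the decomposition (A.1), which is valid for every $K\ge M$, for both patterns and mixtures.

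The first term is within $O(\theta N^{-1/4})$ of $\theta$ for a pattern, and of $w\theta$ for a mixture, except with probability $e^{-c\sqrt N}$. By Bernstein's inequality, the second term exceeds a level $t\asymp\theta$ in modulus with probability at most
$$2\exp\Big(-\frac{t^2}{2(1+C\rho)}\Big).$$

For $K\le N^{3/2}$ this is at most $2e^{-c\sqrt N}$. For $N^{3/2}\le K\le(1-\varepsilon)K_M$ we have $\rho\to0$ and
$$\frac{a^2}2=(2+o(1))\frac{K_M}K\log N\ge\frac{1-o(1)}{1-\varepsilon}\log K .$$
In both cases, a union bound over the $K$ patterns and the at most $K^M$ mixtures completes the proof. ∎
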